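# The Exponent Margin of the Gui–de Ruiter Attitude Observer on Switching Undirected Networks Is of Order (ln n)/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how far the finite-time distributed attitude observer of Gui and de Ruiter extends from fixed to switching networks. The observer applies a componentwise power $\beta\in(0,1)$ to the summed quaternion disagreement of each of $n$ followers. Keep the original conditions on the leader and the gains, and let the differentiators become exact. Let the network switch among finitely many connected undirected graphs with fixed leader links, and let $n$ be large. If $1-\beta\le(\ln n)/(7n)$, the observer converges globally in finite time for every switching signal. If $1-\beta\ge44(\ln n)/n$, a slowly spinning leader and arbitrarily slow switching drive the estimates to infinity from suitable initial values. On jointly connected networks with exact angular velocity estimates, the same bounds separate asymptotic convergence from possible divergence.

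## I. Introduction

Leader-following attitude consensus is commonly achieved by giving each spacecraft a distributed observer of the leader [1]–[4]. The observer of Gui and de Ruiter [1] needs no model of the leader. On a fixed connected undirected graph it is exact after a finite time, for every exponent $\beta\in(0,1)$ and every positive attitude gain. From a simulation with four followers, they conjectured that their design also works on jointly connected switching networks [1, Sec. V-C].

Switching has been studied extensively for linear coupling. Convergence is known for quaternion observers [3], for nonexpansive agent dynamics [5], and even for some unstable leaders [6], although noncommuting couplings can destabilize a linear observer [7]. For nonlinear coupling, the sum of squared errors is a common Lyapunov function when the power is applied edge by edge [8]. A coordinate box is invariant when there is no drift [9], [10].

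Neither argument covers [1], where the power is applied after summation and the leader's rotation turns the box. Rotated feedback directions are known to destabilize pursuit and consensus on directed graphs [11], [12]. In [1], however, the graph is undirected and the feedback is rotated only by an angle of order $1-\beta$.

This paper shows that the conjecture is decided by the number of followers. Put $\varepsilon=1-\beta$, and let $n^*(\beta)$ be the least number of followers for which switching among connected graphs can defeat the observer. For all sufficiently small $\varepsilon$,

$$\frac1{6\varepsilon}\ln\frac1\varepsilon<n^*(\beta)\le\left\lceil\frac{44}{\varepsilon}\ln\frac{500}{\varepsilon}\right\rceil,\tag{1}$$

and the upper bound holds for every $\beta\in(0,1)$. We know of no published bound on $n^*$ in either direction.

The lower bound comes from a common Lyapunov function with two parts. One averages over all directions a geometrically weighted sum of sorted states, a device taken from Hendrickx and Tsitsiklis [13]. The other is the value of a random assignment problem. Its analysis adapts the isolation argument of [14], and the use of optimal transport to control transversal fluxes is in the spirit of [15]. The upper bound comes from a recursion in which $O(1/\varepsilon)$ additional followers double a small rotation angle.

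Section II states the model. Section III gives the convergence theorem, Section IV gives the divergence theorem, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

Let $F(x)=\operatorname{sgn}^\beta(x)=\operatorname{sgn}(x)|x|^\beta$, applied componentwise to vectors. The norm $\|\cdot\|$ is Euclidean. Quaternion multiplication and conjugation are written $\circ$ and $*$. Right multiplication by a unit quaternion is an orthogonal map of $\mathbb R^4$.

We use the following chain rule. If $V$ is finite and convex and $x(t)$ is absolutely continuous, then for almost every $t$ we have $\dot V=p^T\dot x$ for every subgradient $p$ of $V$ at $x(t)$.

### A. System Equations

The leader has unit quaternion $Q_0$ with $\dot Q_0=\frac12Q_0\circ\omega_0$. Follower $i$ holds an estimate $(P_i,v_i,z_i)\in\mathbb R^4\times\mathbb R^3\times\mathbb R^3$ of $(Q_0,\omega_0,\dot\omega_0)$, with arbitrary initial value. With $P_0=Q_0$ and $v_0=\omega_0$, the observer of [1] is

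$$\dot P_i=\tfrac12P_i\circ v_i-\lambda_1F\Big(\sum_{j=0}^na_{ij}(t)(P_i-P_j)\Big),\tag{2}$$

$$\dot v_i=z_i-\lambda_2\operatorname{sgn}^{\beta_2}\Big(\sum_{j=0}^na_{ij}(t)(v_i-v_j)\Big),\tag{3}$$

$$\dot z_i=-\lambda_3\operatorname{sgn}\Big(a_{i0}(z_i-w_i)+\sum_{j=1}^na_{ij}(t)(z_i-z_j)\Big).\tag{4}$$

Here $w_i$ is the output of a sliding mode differentiator driven by $\omega_0$. Equation (4) is understood in the Filippov sense.

**Assumption II.1.** The signals $\omega_0,\dot\omega_0,\ddot\omega_0$ are continuous and bounded, with $\|\ddot\omega_0\|_\infty\le\gamma_3$. The parameters satisfy $\lambda_1,\lambda_2>0$, $\lambda_3>\gamma_3$ and $0<\beta_2<1$. After a finite time, $w_i=\dot\omega_0$ for every follower linked to the leader.

The last condition holds for suitable differentiator gains [16].

### B. Communication Graph

The weights $a_{ij}(t)=a_{ji}(t)\ge0$ and $a_{i0}\in\{0,1\}$ are piecewise constant and take finitely many values.

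**Assumption II.2.** The leader links $a_{i0}$ are constant, and at every time each follower has a path to the leader.

Thus $n^*(\beta)$ is the least $n$ for which some system satisfying both assumptions has a solution whose attitude estimates do not become exact in finite time.

The network is *jointly connected* if there are $T,T_0>0$ such that, in every interval of length $T$, the edges that are active for a total time of at least $T_0$ connect every follower to the leader.

## III. Convergence Below the Critical Size

Consider points $x_1,\dots,x_N\in\mathbb R^4$ and weights $b_{ij}=b_{ji}\ge0$. The leader will be included later by taking $N=2n$. Define

$$s_i=\sum_jb_{ij}(x_i-x_j),\qquad f_{ij}=b_{ij}\|x_i-x_j\|,\qquad\Gamma=\sum_{i<j}f_{ij},$$

and let $e_{ij}=(x_i-x_j)/\|x_i-x_j\|$. Pairs with $x_i=x_j$ are omitted wherever $e_{ij}$ appears.

Let $\theta_k=4^{-\varepsilon(k-1)}$. For a unit vector $u$, sort the numbers $u^Tx_i$ in decreasing order, breaking ties by index. Put $\theta_i^u=\theta_k$ if point $i$ has rank $k$. Let $u$ be uniform on the unit sphere, and let $Y_1,\dots,Y_N$ be independent and uniform in the unit ball of $\mathbb R^4$. Define

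$$U(x)=\mathbb E\sum_i\theta_i^u\,u^Tx_i,\qquad W(x)=\mathbb E\max_\sigma\sum_iY_{\sigma(i)}^Tx_i,$$

where $\sigma$ ranges over permutations.

Both functions are averages of maxima of linear functions, so they are convex and positively homogeneous. Both are unchanged when one orthogonal map is applied to all points. With $\sigma$ a measurable choice of maximizer, their subgradients include, respectively,

$$p_i=\mathbb E[\theta_i^uu],\qquad q_i=\mathbb E\,Y_{\sigma(i)}.$$

The first lemma handles points on a line.

**Lemma III.1.** Let $\beta\in(0,1)$, let $x_1\ge\dots\ge x_N$ be real, and put $\Phi_k=\sum_{i\le k<j}b_{ij}(x_i-x_j)$. Then

$$\sum_k\theta_kF(s_k)\ge\frac12\sum_{k<N}(\theta_k-\theta_{k+1})\Phi_k^\beta .$$

The second lemma shows that, at each point, the edges that dissipate little of $W$ are nearly parallel.

**Lemma III.2.** The numbers $D_{ij}=(q_i-q_j)^Te_{ij}$ are nonnegative. If $\gamma$ is the angle between $e_{ij}$ and $e_{ik}$, then

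$$D_{ij}+D_{ik}\ge\sqrt{\sin\gamma/(8N)}.$$

Both lemmas are proved in Appendix A. Appendix B combines them as follows.

**Lemma III.3.** There are absolute constants $\varepsilon_0,C_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $N\le\ln(1/\varepsilon)/(3\varepsilon)$ and $\Lambda=C_0\sqrt N\,\varepsilon\ln(1/\varepsilon)$, then for all points and weights

$$\sum_i(p_i+\Lambda q_i)^TF(s_i)\ge\varepsilon^{3/2}\,\Gamma^\beta .$$

**Theorem III.1.** Let $\varepsilon\le\varepsilon_0$ and $n\le\ln(1/\varepsilon)/(6\varepsilon)$.

1. Under Assumptions II.1 and II.2, every solution of (2)–(4) is bounded, and $(P_i,v_i,z_i)=(Q_0,\omega_0,\dot\omega_0)$ for all $i$ after a finite time.
2. If the network is jointly connected, $\lambda_1>0$, and all $v_i$ equal $\omega_0$ after some time, then every solution of (2) satisfies $P_i-Q_0\to0$ for all $i$.

*Proof:* See Appendix C. ∎

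The Lyapunov function $U+\Lambda W$ depends only on $n$ and $\beta$. No dwell time is needed, and $\lambda_1$ need not dominate the leader's rate. The separation arguments in [1, Sec. IV] use only boundedness and finite-time exactness of the estimates. Hence both consensus laws of [1] carry over to the networks of part 1.

**Remark III.1.** The two restrictions in part 2 are inherent. First, a follower that is cut off cannot detect a change in $\omega_0$, so exact rates cannot be guaranteed. Second, take a stationary leader and two followers with positive errors in one coordinate, and alternate the edges $\{0,1\}$ and $\{1,2\}$. Follower 2 keeps at least half of its error in each period, so it is never exact.

## IV. Divergence Above the Critical Size

When the leader spins about its first axis, the errors can be confined to a plane, which we identify with $\mathbb C$. Put $r=2^{-\varepsilon}$. Appendix E shows that switching can approximate three linear *moves* on the errors, where $\kappa\in[\varepsilon/11,1]$ depends only on $\beta$.

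- **Contraction:** keep $x_i+x_j$ and multiply $x_i-x_j$ by a number in $[0,1]$.
- **Spiral:** keep $x_i+x_j$ and multiply $x_i-x_j$ by $e^{-1\pm\mathrm i\kappa}$.
- **Fork centered at $i$:** replace each of $x_i,x_j,x_l$ by $(x_i+rx_j+rx_l)/(1+2r)$.

A configuration is *reachable* from $x$ if it is a limit of images of $x$ under finite sequences of moves. Reachability is transitive because the moves are continuous. It is preserved by relabeling, by complex conjugation, and by applying one complex affine map to all points.

Call $\xi\in\mathbb C$ a *response* of a group of points if $(\xi,\dots,\xi)$ is reachable from $(1,0,\dots,0)$. We seek a response with negative real part. Pulling one member toward the leader will then move the whole group away from it.

For a group of $\ell$ pairs of points, put

$$M=\frac{1-r}2,\qquad M_\ell=\frac M{1-r^\ell},\qquad m_\ell=r^{\ell-1}M_\ell .$$

**Lemma IV.1.** From any configuration of $\ell$ pairs, one can reach consensus at the weighted mean that gives weight $r^{j-1}M_\ell$ to each point of pair $j$. In particular, $M_\ell$ and $m_\ell$ are responses.

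A group can therefore act either as a light body or as an exponentially heavy one. Fix $k=\lceil14/\varepsilon\rceil$. Since $r^k\le2^{-14}$ and $r\ge1/2$,

$$M_\ell\ge M,\qquad m_\ell\le M/4800\qquad(\ell\ge k).\tag{5}$$

The next lemma lets a light group spiral around a heavy one and then exchanges their roles.

**Lemma IV.2.** Suppose that $\ell\ge k$ pairs have a response $\xi$ with $|\xi|\ge M/24$ and $\arg\xi=\varphi\in(0,\pi/2]$. Then $\ell+k$ pairs have a response $\xi'$ with $|\xi'|\ge M/24$, and either $\operatorname{Re}\xi'<0$ or $\arg\xi'\in[2\varphi,\pi/2]$.

The bound on the modulus does not deteriorate, so every doubling costs the same number of points.

**Lemma IV.3.** Some group of at most $2k(9+\log_2(1/\varepsilon))$ points has a response with negative real part.

These three lemmas are proved in Appendix D.

**Theorem IV.1.** Let $\beta\in(0,1)$ and $n\ge44\varepsilon^{-1}\ln(500/\varepsilon)$. Let $\omega_0=[2\Omega,0,0]^T$ with any $\Omega>0$, let $Q_0(0)=[1,0,0,0]^T$, and take any gains satisfying Assumption II.1. Then there are a network satisfying Assumption II.2, with dwell time at least $1/(8\Omega)$, and a solution of (2)–(4) such that all $v_i$ and $z_i$ become exact but

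$$\limsup_{t\to\infty}\;t^{-1/\varepsilon}\|P_1(t)-Q_0(t)\|>0.$$

*Proof:* See Appendix E. ∎

The initial estimates in this example are far from the unit sphere, as the global theorem of [1] permits. The growth order is the largest possible, since with exact rates the error norm $E$ satisfies $\dot E\le CE^\beta$.

Theorems III.1 and IV.1 give (1). Both size bounds decrease in $\varepsilon$, and substituting $\varepsilon=(\ln n)/(7n)$ and $\varepsilon=44(\ln n)/n$ gives the following form.

**Corollary IV.1.** Let $n$ be sufficiently large. Under Assumptions II.1 and II.2, the observer always converges in finite time if $1-\beta\le(\ln n)/(7n)$, and it can diverge if $1-\beta\ge44(\ln n)/n$.

**Remark IV.1.** The limit concerns the structure of (2), not every finite-time observer. If the power is applied to each edge separately, as in [8], the sum of squared errors is nonincreasing for all $n$ once the rates are exact.

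## V. Conclusions

As $\beta\to1$, the observer of [1] tolerates arbitrary switching among connected undirected graphs up to order $(1-\beta)^{-1}\ln(1/(1-\beta))$ followers, and no further. With exact rate estimates, the same order decides its convergence on jointly connected networks. The constants have not been optimized and $\varepsilon_0$ has not been computed. In particular, the theorems do not decide the case $n=4$, $\beta=0.8$ simulated in [1].

## Appendix A: Proofs of Lemmas III.1 and III.2

**Proof of Lemma III.1.** For $a,b\ge0$,

$$F(b-a)\ge b^\beta-2^\varepsilon a^\beta.$$

For $b\ge a$ this follows from subadditivity of $t^\beta$. For $b<a$ it is the concavity bound $(a-b)^\beta+b^\beta\le2^\varepsilon a^\beta$.

Symmetry of the weights gives $s_k=\Phi_k-\Phi_{k-1}$, with $\Phi_k\ge0$ and $\Phi_0=\Phi_N=0$. Hence

$$\sum_k\theta_kF(s_k)\ge\sum_{k<N}(\theta_k-2^\varepsilon\theta_{k+1})\Phi_k^\beta .$$

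Finally, $\theta_k-2^\varepsilon\theta_{k+1}=(\theta_k-\theta_{k+1})/(1+2^{-\varepsilon})$. ∎

**Proof of Lemma III.2.** Let $Z_{ij}=(Y_{\sigma(i)}-Y_{\sigma(j)})^Te_{ij}$, so that $D_{ij}=\mathbb EZ_{ij}$. Exchanging the vectors assigned to $i$ and $j$ lowers the value of the assignment by $\|x_i-x_j\|Z_{ij}$. Thus $Z_{ij}\ge0$. We may assume $\sin\gamma>0$.

Fix an index $a$ and condition on all $Y_b$ with $b\ne a$. Let $c_l$ be the best value of an assignment of these vectors to the points other than $l$. The overall optimum is $\max_l(Y_a^Tx_l+c_l)$. If $\sigma(i)=a$, this maximum is attained at $l=i$, and the exchange above gives

$$0\le Y_a^T(x_i-x_j)+c_i-c_j\le\|x_i-x_j\|Z_{ij}.$$

The same holds with $k$ in place of $j$.

The event $\{\sigma(i)=a,\ Z_{ij}\le t,\ Z_{ik}\le t\}$ therefore confines $Y_a$ to two fixed slabs of width $t$ with normals $e_{ij}$ and $e_{ik}$. Their intersection meets the unit ball in volume at most $\pi t^2/\sin\gamma$, and the ball has volume $\pi^2/2$. Summing over $a$ gives

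$$\Pr(Z_{ij}\le t,\ Z_{ik}\le t)\le Nt^2/\sin\gamma.$$

For $t^2=\sin\gamma/(2N)$, we obtain $\mathbb E(Z_{ij}+Z_{ik})\ge t/2$. ∎

## Appendix B: Proof of Lemma III.3

In this appendix $c$ and $C$ denote positive absolute constants, $\varepsilon$ is small, and $\delta=\varepsilon\ln(1/\varepsilon)$. The bound on $N$ gives $N\varepsilon^3\le\delta^2$.

The case $\Gamma=0$ is trivial. Otherwise, scale the weights so that $\Gamma=1$. Then $f_i=\sum_jf_{ij}$ satisfies $\|s_i\|\le f_i\le1$ and $\sum_if_i=2$. Put $\mathcal D=\sum_{i<j}f_{ij}D_{ij}$.

*Step 1: the contribution of $W$.* Let $h(t)=F(t)-t$. For $\varepsilon^3\le|t|\le1$ we have $-\varepsilon\le h'(t)\le e^{3\delta}-1$. For $|t|\le\varepsilon^3$ we have $|h(t)|\le e^{3\delta}\varepsilon^3$. Thus

$$|h(t)-h(t')|\le C(\delta|t-t'|+\varepsilon^3),\qquad t,t'\in[-1,1].\tag{6}$$

Since $\sum_iq_i^Ts_i=\mathcal D$ and $\|q_i\|\le1$, it follows that

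$$\sum_iq_i^TF(s_i)\ge\mathcal D-C\delta.\tag{7}$$

*Step 2: near additivity of the projection error.* For a unit vector $u$, define

$$K_u(s)=u^TF(s)-F(u^Ts)=u^Th(s)-h(u^Ts).$$

This function is odd. By (6), on the unit ball,

$$|K_u(s)-K_u(s')|\le C(\delta\|s-s'\|+\varepsilon^3),\qquad|K_u(s)|\le C\delta.\tag{8}$$

Homogeneity gives $K_u(te)=(t+h(t))K_u(e)$ for real $t$.

For each $i$, choose $j(i)$ minimizing $D_{ij}$, and put $e_i=e_{ij(i)}$. By Lemma III.2, the angle $\gamma$ between $e_{ij}$ and $e_i$ satisfies

$$\sin\gamma\le\sqrt{\sin\gamma}\le\sqrt{32N}\,D_{ij}.$$

Hence there are signs $\tau_{ij}$ with $\|e_{ij}-\tau_{ij}e_i\|\le\sqrt2\sin\gamma\le8\sqrt N\,D_{ij}$.

Put $t_i=\sum_j\tau_{ij}f_{ij}$, and recall that $s_i=\sum_jf_{ij}e_{ij}$. Compare in turn the four quantities

$$K_u(s_i),\qquad K_u(t_ie_i),\qquad t_iK_u(e_i)=\sum_jf_{ij}K_u(\tau_{ij}e_i),\qquad\sum_jf_{ij}K_u(e_{ij}).$$

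By (6) and (8), the first and last differ by at most $C(\delta\sqrt N\sum_jf_{ij}D_{ij}+\delta^2f_i+\varepsilon^3)$. Summing over $i$ gives

$$\sum_i\Big|K_u(s_i)-\sum_jf_{ij}K_u(e_{ij})\Big|\le C_0\delta\sqrt N\,\mathcal D+C\delta^2.\tag{9}$$

This fixes $C_0$, so the first term on the right is $\Lambda\mathcal D$.

*Step 3: the contribution of $U$.* Apply Lemma III.1 to the numbers $u^Tx_i$. Here $\Phi_k\le\Gamma=1$, so $\Phi_k^\beta\ge\Phi_k$. Summing over the cuts that each edge crosses gives

$$\sum_i\theta_i^uF(u^Ts_i)\ge\frac12\sum_{i<j}f_{ij}\,|\theta_i^u-\theta_j^u|\,|u^Te_{ij}|.$$

Because $K_u$ is odd,

$$\sum_i\theta_i^u\sum_jf_{ij}K_u(e_{ij})=\sum_{i<j}f_{ij}(\theta_i^u-\theta_j^u)K_u(e_{ij}).$$

Together with (8), (9) and $0<\theta_i^u\le1$, these imply

$$\sum_i\theta_i^uu^TF(s_i)\ge\sum_{i<j}f_{ij}|\theta_i^u-\theta_j^u|\Big(\tfrac12|u^Te_{ij}|-C\delta\Big)-\Lambda\mathcal D-C\delta^2.$$

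Distinct points have distinct ranks, so $\varepsilon4^{-\varepsilon N}\le|\theta_i^u-\theta_j^u|\le1$. The bracket is negative only for $u$ in a band of probability at most $C\delta$, and there it is at least $-C\delta$. It is at least $1/8$ when $|u^Te_{ij}|\ge1/2$, an event of fixed positive probability. Averaging over $u$ gives

$$\sum_ip_i^TF(s_i)\ge c\,\varepsilon4^{-\varepsilon N}-\Lambda\mathcal D-C\delta^2.\tag{10}$$

*Step 4: combination.* Add $\Lambda$ times (7) to (10). The terms in $\mathcal D$ cancel, leaving the lower bound

$$c\,\varepsilon4^{-\varepsilon N}-C\delta^2\sqrt N\ \ge\ c\,\varepsilon^{1+(\ln4)/3}-C\varepsilon^{3/2}\ln^{5/2}(1/\varepsilon).$$

Since $(\ln4)/3<1/2$, this exceeds $\varepsilon^{3/2}$ for all small $\varepsilon$. ∎

## Appendix C: Proof of Theorem III.1

Constants may now depend on the system. No solution escapes in finite time: (4) has a bounded right side, and (3) and (2) then have at most linear growth in their own states. Steps 1 and 2 hold for every $n$ and $\beta$.

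*Step 1: convergence of $z_i$.* Wait until the differentiators are exact, and fix one coordinate. Let $Z$ be the maximum of zero and the errors $z_i-\dot\omega_0$. At almost every time with $Z>0$, all errors attaining the maximum have derivative $\dot Z$.

By connectivity, one of these followers is adjacent to the leader or to a follower with a smaller error. The argument of its sign function in (4) is positive, so $\dot Z\le-(\lambda_3-\gamma_3)$. Negative errors are treated in the same way. Thus all $z_i$ become and remain exact.

*Step 2: convergence of $v_i$.* Given errors $x_1,\dots,x_n$, form a mirrored configuration with $N=2n$ by setting

$$x_{n+i}=-x_i,\qquad b_{ij}=b_{n+i,n+j}=a_{ij},\qquad b_{i,n+i}=b_{n+i,i}=a_{i0}/2,$$

with all other weights zero. Then $s_i=a_{i0}x_i+\sum_{j=1}^na_{ij}(x_i-x_j)$ and $s_{n+i}=-s_i$. Under Assumption II.2, $\Gamma\ge c\max_i\|x_i\|$.

Apply this to one coordinate of $v_i-\omega_0$, with $1-\beta_2$ in place of $\varepsilon$. Let $U_1=\sum_k\theta_kx_{(k)}$, where $x_{(1)}\ge\dots\ge x_{(N)}$. By mirror symmetry, $U_1\ge(\theta_1-\theta_N)\max_i|x_i|$. Once the $z_i$ are exact, Lemma III.1 and $\sum_k\Phi_k\ge\Gamma$ give

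$$\dot U_1\le-c\,\Gamma^{\beta_2}\le-c'U_1^{\beta_2}.$$

Thus all $v_i$ become and remain exact.

*Step 3: convergence of $P_i$.* Mirror the errors $x_i=P_i-Q_0$. They now satisfy $\dot x_i=\frac12x_i\circ\omega_0-\lambda_1F(s_i)$. Hence $\bar x_i=x_i\circ Q_0^*$ satisfies

$$\dot{\bar x}_i=-\lambda_1F(s_i)\circ Q_0^*.$$

Let $V=U+\Lambda W$. We have $W\ge0$, since any fixed assignment has mean value zero. By the mirror bound of Step 2, $V$ is therefore comparable to $\max_i\|x_i\|$. Orthogonal invariance gives $V(x)=V(\bar x)$, and the vectors $(p_i+\Lambda q_i)\circ Q_0^*$ form a subgradient at $\bar x$. By Lemma III.3,

$$\dot V\le-\lambda_1\varepsilon^{3/2}\Gamma^\beta,\qquad\|\dot{\bar x}_i\|\le C\Gamma^\beta.\tag{11}$$

Under Assumption II.2 this gives $\dot V\le-cV^\beta$, which proves part 1.

*Step 4: joint connectivity.* With exact rates, (11) holds without any connectivity. Let $\Delta=V(t)-V(t+T)$. By (11), each $\bar x_i$ moves at most $C\Delta$ during $[t,t+T]$.

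Put $\bar x_0=0$. Some edge that is active for a total time of at least $T_0$ has length at least $cV(t)$ at time $t$. If $C\Delta\le cV(t)/4$, this edge keeps at least half of that length throughout the interval, and (11) gives $\Delta\ge c'V(t)^\beta$. In all cases $\Delta\ge c''\min\{V(t),V(t)^\beta\}$, so $V\to0$. ∎

## Appendix D: Proofs of Lemmas IV.1–IV.3

**Proof of Lemma IV.1.** Contract each pair to its midpoint $a_j$. Apply a fork centered at one point of pair $j$, with pair $j+1$ as its other two points, and contract pair $j$ again. The changes are

$$\Delta a_{j+1}=\frac{a_j-a_{j+1}}{1+2r},\qquad\Delta a_j=-r\,\Delta a_{j+1}.$$

Thus $\sum_jr^{j-1}a_j$ is conserved. A sweep over $j=1,\dots,\ell-1$ acts by a stochastic matrix whose diagonal and adjacent entries are positive. Repeated sweeps therefore converge to consensus, and the conserved sum determines its value. ∎

**Proof of Lemma IV.2.** Suppose two disjoint groups are in consensus at $a$ and $b$ and have responses $\xi_a$ and $\xi_b$. A contraction between one member of each displaces these members by $\tau(b-a)$ and $\tau(a-b)$. Restoring consensus in each group then moves $a$ by $\tau\xi_a(b-a)$ and $b$ by $\tau\xi_b(a-b)$. Repeating this and letting $\tau\to0$ shows that every point on the forward trajectory of

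$$\dot a=\xi_a(b-a),\qquad\dot b=\xi_b(a-b)\tag{12}$$

is reachable.

Take a first group of $\ell$ pairs and a second group of $k$ pairs. Start with one member of the first group at $1$ and all other points at $0$. Perform three operations.

1. Bring the first group to $a=M_\ell$.
2. Follow (12) with $\xi_a=\bar\xi$ and $\xi_b=m_k$ for the time $t=\chi/\operatorname{Im}\xi$, where $\chi=\min\{3\varphi,\pi\}$. With $\zeta=e^{-(\bar\xi+m_k)t}$ and $\rho=m_k/(\bar\xi+m_k)$, this gives $a-b=M_\ell\zeta$ and $b=M_\ell\rho(1-\zeta)$.
3. Follow (12) to its limit with $\xi_a=m_\ell$ and $\xi_b=M_k$. The groups meet at $b+(1-\nu)(a-b)$, where $\nu=m_\ell/(m_\ell+M_k)$.

The resulting response is

$$\xi'=M_\ell\,\zeta B,\qquad B=1-\nu-\rho+\rho/\zeta .$$

By (5) and $\operatorname{Re}\xi\ge0$, each of $m_k/|\xi|$, $|\rho|$ and $\nu$ is at most $1/200$. Also $\arg\rho\in[0,\varphi]$, $\arg\zeta=\chi$, and

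$$-\ln|\zeta|\le\frac{3\varphi(\cos\varphi+1/200)}{\sin\varphi}\le3+\frac{3\pi}{400}<\ln21.$$

Since $|\arg(\rho/\zeta)|\le3\varphi$, it follows that

$$\operatorname{Re}B\ge1-\frac{23}{200}=0.885,\qquad|\operatorname{Im}B|\le\frac{\varphi+63\varphi}{200}=0.32\,\varphi.$$

Hence $|\xi'|\ge0.885M/21\ge M/24$, and $\xi'$ has an argument within $\varphi/2$ of $\chi$. This argument lies in $[5\varphi/2,7\pi/6]$ if $\chi=3\varphi$, and in $[3\pi/4,5\pi/4]$ if $\chi=\pi$. Both cases give the claim. ∎

**Proof of Lemma IV.3.** Take $k$ pairs, with one member of pair 1 at $1$ and all other points at $0$. Apply a spiral to this member and a member of pair $k$. Lemma IV.1 then gives the response

$$\xi=\tfrac12(M_k+m_k)+\tfrac12(M_k-m_k)e^{-1+\mathrm i\kappa}.$$

It satisfies $M_k/2\le\operatorname{Re}\xi\le|\xi|\le M_k$ and $\operatorname{Im}\xi\ge0.15\kappa M_k$. Thus $\varepsilon/80\le\arg\xi\le\pi/2$.

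Apply Lemma IV.2 repeatedly. If the real part is still nonnegative after $J$ applications, then $2^J\varepsilon/80\le\pi/2$, so $J<7+\log_2(1/\varepsilon)$. At most $8+\log_2(1/\varepsilon)$ applications are needed, and each adds $2k$ points. ∎

## Appendix E: Proof of Theorem IV.1

*Step 1: the network.* Take the group of Lemma IV.3 as *workers*, including follower 1. Take one further follower as a *relay*, permanently linked to the leader. Since $k\le15/\varepsilon$, their total number is at most

$$30\varepsilon^{-1}\big(9+\log_2(1/\varepsilon)\big)+1\le44\varepsilon^{-1}\ln(500/\varepsilon).$$

Any surplus followers are linked only to the leader and play no role.

In the *idle* graph, the relay is also joined to every worker with a small weight $\eta>0$. Every other graph is obtained by adding weight one to one edge or to two adjacent edges. All these graphs satisfy Assumption II.2.

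Hold the idle graph until a time $t_0\ge1/(8\Omega)$ by which the differentiators and all $v_i,z_i$ are exact. They remain exact by Steps 1 and 2 of Appendix C. These variables do not depend on $P$, and (2) can be solved backward, so $P(t_0)$ may be prescribed freely.

Identify the quaternions $[a,b,0,0]^T$ with $a+\mathrm ib$, so that $Q_0=e^{\mathrm i\Omega t}$. Choose all $P_i(t_0)$ in this invariant plane and put $x_i=(P_i-Q_0)e^{-\mathrm i\Omega t}$. Let $H(t)$ be the follower Laplacian plus $\operatorname{diag}(a_{i0})$. Then

$$\dot x=-\lambda_1e^{-\mathrm i\Omega t}F\big(e^{\mathrm i\Omega t}H(t)x\big),\tag{13}$$

where $F$ acts separately on real and imaginary parts.

*Step 2: the averaged system.* For a set $I$ of phases, define

$$F_I(s)=\frac1{2\pi}\int_Ie^{-\mathrm i\psi}F(e^{\mathrm i\psi}s)\,d\psi .$$

This is an odd monotone map of the plane. The integrand equals $|s|^{-\varepsilon}s\,g(\psi+\arg s)$, where $g(\psi)=e^{-\mathrm i\psi}F(e^{\mathrm i\psi})$. We have $g(-\psi)=\overline{g(\psi)}$ and $1\le\operatorname{Re}g\le\sqrt2$. On $I_0=[\pi/12,\pi/6]$,

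$$1\ge\operatorname{Im}g=\sin\psi\cos\psi\,\big((\sin\psi)^{-\varepsilon}-(\cos\psi)^{-\varepsilon}\big)\ge\frac\varepsilon4\ln\sqrt3 .$$

Thus $\kappa=\int_{I_0}\operatorname{Im}g\big/\int_{I_0}\operatorname{Re}g$ lies in $[\varepsilon/11,1]$. For the full circle, $F_I(s)$ is a positive constant times $|s|^{-\varepsilon}s$. For $I=\pm I_0-\arg s$, it is a positive constant times $(1\pm\mathrm i\kappa)|s|^{-\varepsilon}s$.

A *program* is a finite sequence of stages in a slow time $\tau$. Each stage specifies a graph and a window $I(\tau)$. The graph is used when the phase lies in the window, and the idle graph is used otherwise. The window is the full circle, except that for a single added edge between workers it may be a prescribed smooth translate of $I_0$.

Set $\eta=0$ and average over the phase. In each stage, each connected component then obeys an equation

$$dX/d\tau=-F_{I(\tau)}(HX)$$

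with $H$ symmetric and positive semidefinite. The relay's component always has the full window.

Solutions are unique forward in time. Indeed, for two solutions with the same initial value, monotonicity makes $(X-X')^*H(X-X')$ nonincreasing. So $HX=HX'$, and the two derivatives agree. Consequently, end states depend continuously on initial states.

For a given configuration, each move is realized by a program.

- A single edge with the full window preserves the midpoint. It shrinks the difference along a line, reaching zero in finite time. This gives every contraction.
- For a single edge with difference $d\ne0$, prescribe the window $\pm I_0-\arg d(\tau)$ along the intended trajectory. Then $\ln d$ moves in the direction $-(1\pm\mathrm i\kappa)$. Stopping when $|d|$ has shrunk by the factor $e$ gives both spirals.
- For a fork, first contract $x_j$ and $x_l$ to their midpoint. Then use the edges $\{i,j\}$ and $\{i,l\}$ with the full window. Point $i$ moves $2^\beta=2r$ times as fast as the other two. Thus $x_i+2rx_j$ is conserved, and the three points meet in finite time at the required value.

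*Step 3: an expanding cycle.* Let $X^\circ$ be the state with all workers at $1$ and the relay at $0$. Let $\mu(X)$ denote the mean of the workers.

From $X^\circ$, join worker 1 to the relay for a short time with the full window. Then idle until the relay has returned to $0$. Worker 1 is now at $1-d_0$ for some real $d_0>0$. By Lemma IV.3, consensus of the workers at $1-d_0\xi$ is reachable, and $\operatorname{Re}(1-d_0\xi)>1$. Hence finitely many moves produce $|\mu|>1$.

Fix this program. By continuity, there are $c_1>0$ and a closed ball $\mathcal N$ of radius $\varrho\le1/2$ about $X^\circ$ from which it produces $|\mu|\ge1+2c_1$.

Append sweeps of complete contractions between consecutive workers, each long enough for all initial states in $\mathcal N$. These sweeps preserve $\mu$ and bring the workers uniformly toward consensus, while the relay returns to $0$. After enough sweeps, every end state satisfies

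$$|\mu(X)|\ge1+2c_1,\qquad\|X/\mu(X)-X^\circ\|\le\varrho/2.\tag{14}$$

*Step 4: realization and iteration.* Suppose $x(t_j)\in A_j\mathcal N$ with $A_j\in\mathbb C\setminus\{0\}$. Put

$$X=x/A_j,\qquad\tau=\lambda_1|A_j|^{-\varepsilon}(t-t_j),\qquad\psi=\Omega t+\arg A_j.$$

Then (13) becomes $dX/d\tau=-e^{-\mathrm i\psi}F(e^{\mathrm i\psi}HX)$, with $d\psi/d\tau=\Omega|A_j|^\varepsilon/\lambda_1$. Switch the graphs according to the program, and let $t_{j+1}$ be the time at which it ends.

For large $|A_j|$, the phase moves relative to each window at a rate between $\Omega/2$ and $2\Omega$ in the time $t$. Every switching interval therefore lasts at least $\pi/(24\Omega)>1/(8\Omega)$, except for boundedly many at the ends of stages. Merge those into adjacent intervals. This changes the equation only during a slow time of order $|A_j|^{-\varepsilon}$.

Consider any sequence of such solutions with $|A_j|\to\infty$, $\eta\to0$, initial states in $\mathcal N$ and arbitrary initial phases. Sublinear growth makes them uniformly bounded and equicontinuous, so a subsequence converges uniformly. Averaging the integral equation over each turn of $\psi$ shows that the limit solves the averaged system. Its end state satisfies (14).

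It follows that there are $R$ and $\eta>0$ such that, whenever $|A_j|\ge R$, the true end state satisfies $|\mu|\ge1+c_1$ and $X/\mu\in\mathcal N$. With $A_{j+1}=A_j\mu$, this reads

$$x(t_{j+1})\in A_{j+1}\mathcal N,\qquad|A_{j+1}|\ge(1+c_1)|A_j|.$$

Fix this $\eta$, start from $x(t_0)=RX^\circ$, and iterate. Cycle $j$ lasts a fixed multiple of $|A_j|^\varepsilon$, so $t_j\to\infty$ and $t_j-t_0\le C|A_j|^\varepsilon$. Since $\|P_1(t_j)-Q_0(t_j)\|\ge|A_j|/2$, the theorem follows. ∎
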